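# On memory, noise and equilibrium selection in game theoretic reinforcement learning algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite games in which each player observes only its own utility values, corrupted by i.i.d. noise. Apart from rare exploration, each player replays the action with the best received value in its last $m$ iterations. The case $m=2$ is the algorithm of Hu, Zhu, Chen and Liu. We ask whether a longer memory overcomes the noise, and we determine all continuous noise laws under which long memory selects the maximizers of every potential game. They are the laws whose log-tail is asymptotically locally linear with diverging slope, together with one exceptional family, the reversed exponential laws. Gaussian noise of variance $\sigma^2$ yields, up to bounded factors, the Gibbs distribution at inverse temperature $\sqrt{8\log m}/\sigma$. Uniform noise can select the wrong equilibrium, and Cauchy noise makes play uniform in every game.

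*Key words:* Learning in games; Potential games; Measurement noise; Extreme values

## 1 Introduction

Learning in games is a standard way to design distributed controllers. A global objective is written as the potential of a game (Monderer and Shapley, 1996), and each agent runs a simple update rule. Many rules lead to some Nash equilibrium. Fewer lead to the maximizers of the potential. The best known of these is log-linear learning (Blume, 1993), whose players choose actions with probabilities exponential in the utilities.

Often a player sees nothing but the utility values it receives. Marden et al. (2009) and Zhu and Martínez (2013) analyze such payoff-based rules, and Marden and Shamma (2012) give a payoff-based form of log-linear learning. Leslie and Marden (2011) and Maddux et al. (2024) give conditions under which log-linear learning survives noisy utilities. In these versions of log-linear learning, the exponential weights are supplied by the designer. Blume (2003) and Sandholm (2010) study how selection depends on a given choice probability function.

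Hu et al. (2016) consider a rule with no such weights: a player replays whichever of its last two actions received the higher noisy utility. They study convergence to the stochastically stable states. Under unbounded noise, however, every action profile is stochastically stable (Theorem 1 below), so the weights of the profiles are what matters. Closest to our mechanism are Harris (2015) and Mitsokapas and Harris (2021). There a single agent makes logit choices between two actions according to their all-time best utilities, and approximations and simulations show that the outcome depends on the tail of the utility law. Their model has no game and no forgetting.

*Contribution*: We let the rule of Hu et al. (2016) remember $m$ iterations and ask what it selects for large $m$. To our knowledge this has not been asked before. The rule never averages, so the law of large numbers does not suggest an answer. We give a necessary and sufficient condition for the selection of potential maximizers, assuming only that the noise law is continuous. In particular, players who merely compare Gaussian measurements reproduce the selection of log-linear learning. We also show that heavy tails make long memory erase all dependence on the utilities. Finally, we give one schedule of growing memory that works for all potential games and all selecting noise laws that are unbounded above.

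## 2 Problem formulation and learning algorithm

### 2.1 Game formulation

**Players.** The player set is $\mathcal V=\{1,\dots,N\}$. Player $i$ has a finite action set $\mathcal A_i$ with at least two elements. Action profiles $s=(a^1,\dots,a^N)$ form the set $\mathcal S=\prod_i\mathcal A_i$.

**Utility.** Player $i$ has a utility function $u_i:\mathcal S\to\mathbb R$ and receives $\tilde u_i(t)=u_i(s(t))+w_i(t)$ at iteration $t$. If $s$ and $s'$ differ exactly in coordinate $i$, we call $u_i(s')-u_i(s)$ a *gain* of the game. In a *potential game*, every such gain equals $\Phi(s')-\Phi(s)$ for one function $\Phi$. We write $\Phi^*=\max\Phi$.

**Informational constraint.** A player's decisions may depend only on its own past actions and received values.

### 2.2 Problem statement

We seek the noise laws for which the algorithm below, with diminishing exploration and long memory, concentrates on $\arg\max\Phi$ in every potential game.

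### 2.3 Learning algorithm

**RL($m$) algorithm**, $m\ge2$. For $t<m$, each player draws its action uniformly. For $t\ge m$, each player $i$ independently does the following.

1. With probability $\epsilon_i(t)$ it *explores*, drawing $a^i(t)$ uniformly from $\mathcal A_i$.
2. Otherwise it plays $a^i(\tau)$, where $\tau$ is the latest maximizer of $\tilde u_i$ over the *window* $[t-m,t-1]$.

RL(2) is the algorithm of Hu et al. (2016).

## 3 Analysis

### 3.1 Notations and assumptions

The following assumptions hold throughout.

**Assumption 1.** The vectors $(w_i(t))_{i\in\mathcal V}$ are i.i.d. over time and independent of the players' randomization. Every coordinate has the same continuous distribution function $F$.

**Assumption 2.** $\epsilon_i(t)=\gamma_i\epsilon(t)$ with $\gamma_i\in(0,1]$. The sequence $\epsilon(t)\in(0,1]$ is non-increasing, tends to zero and is not summable.

Ties between received values have probability zero and will be ignored. We write $\|\cdot\|$ for the $L^1$-norm and $\asymp$ for equality up to positive factors independent of $m$. Let $\bar F=1-F$, and let $\rho\in(0,\infty]$ be the diameter of the support of $F$. When the noise is unbounded above, put
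$$H(x)=-\log\bar F(x),\qquad h(x)=H(x)-H(x-1),$$
and choose $b_m$ with $H(b_m)=\log m$.

A game is *admissible* if all its gains lie in $(-\rho,\rho)$. Under unbounded noise every game is admissible.

**Trials.** Consider one player with an old action of utility $0$ and a new action of utility $\Delta$. It plays the old action at times $-m+1,\dots,-1$ and the new one at time $0$. It then follows RL($m$) without exploring. By Lemma 1 below, its action is eventually constant. Let $p_m(\Delta)$ be the probability that it ends with the new action. By Lemma 4, $p_m(\Delta)>0$ for $|\Delta|<\rho$, so we may define
$$g_m(\Delta)=\log\frac{p_m(\Delta)}{p_m(-\Delta)}.$$

**Reduced Markov chain.** Let $P_i$ be the stochastic matrix on $\mathcal S$ with
$$P_i(s,s')=p_m\big(u_i(s')-u_i(s)\big)/|\mathcal A_i|$$
when $s,s'$ differ exactly in coordinate $i$, and with the remaining mass on the diagonal. In an admissible game the generator $Q_m=\sum_i\gamma_i(P_i-I)$ is irreducible. Let $\pi_m^*$ be its stationary distribution. Let $\underline p$ and $\bar p$ be the least and greatest values of $p_m$ over the gains, and put $\theta_m=\bar p\,(\underline p/\bar p)^N$.

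**Definition 1.** The law $F$ is *selective* if $\pi_m^*(\arg\max\Phi)\to1$ as $m\to\infty$ in every admissible potential game.

### 3.2 Main analytical results

The first theorem identifies $\pi_m^*$ as the outcome of the algorithm. Let $\pi(t)$ be the law of $s(t)$, and write $\Sigma=\sum_{\tau=t^*}^t\epsilon(\tau)$.

**Theorem 1.** *In an admissible game, RL($m$) has the following properties.*

*(P1) $\pi(t)\to\pi_m^*$ as $t\to\infty$.*

*(P2) There are $C,c>0$, depending only on the action sets and the $\gamma_i$, such that whenever $t\ge t^*\ge m$ and $N\epsilon(t^*)\le1$,*
$$\|\pi(t)-\pi_m^*\|\le Cm\,\epsilon(t^*)\log\Big(\frac{m}{\epsilon(t^*)}\Big)(1+\Sigma)+6e^{-c\theta_m\Sigma}.$$

The second theorem is our main result.

**Theorem 2.** *A continuous law $F$ is selective if and only if one of the following holds.*

*(a) The noise is unbounded above and, as $x\to\infty$,*
$$h(x)\to\infty\quad\text{and}\quad\frac{H(x+r)-H(x)}{h(x)}\to r\quad\text{for every }r\in\mathbb R.\tag{1}$$

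*(b) $F(x)=e^{\lambda(x-b)}$ for all $x\le b$, for some $\lambda>0$ and $b\in\mathbb R$.*

*In either case, every potential game satisfies*
$$\pi_m^*(s)=\exp\big(-\beta_m(\Phi^*-\Phi(s)+o(1))\big),\tag{2}$$
*where $\beta_m=2h(b_m)$ in case (a) and $\beta_m=\lambda m$ in case (b).*

The third theorem describes tails that are exponential or heavier.

**Theorem 3.** *Let the noise be unbounded above, and consider any game.*

*(i) If $h$ is bounded, then $\pi_m^*(s)\asymp1$ for every profile $s$.*

*(ii) If $h(x)\to0$ as $x\to\infty$, then $\pi_m^*$ tends to the uniform distribution on $\mathcal S$.*

The proofs are in Section 5.

## 4 Discussion

### 4.1 Examples of noise laws

Condition (1) says that $H\circ\log$ lies in de Haan's class $\Pi$ with a divergent auxiliary function (Bingham et al., 1987). It holds for Gaussian noise and for tails $\exp(-x^a)$ with $a>1$. Laplace and logistic noise fall under Theorem 3(i). Cauchy, Student and log-normal noise fall under Theorem 3(ii). Noise can also be too light: the tail $\exp(-e^x)$ is not selective, and neither is any continuous law with bounded support.

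If player $i$'s noise is $\sigma_i$ times a variable with law $F$, all results apply to the game with utilities $u_i/\sigma_i$.

### 4.2 Gaussian noise

For Gaussian noise the error in (2) is only a bounded factor.

**Corollary 1.** *If $F$ is centered Gaussian with variance $\sigma^2$, then every potential game satisfies*
$$\pi_m^*(s)\asymp\exp\Big(-\frac{\sqrt{8\log m}}{\sigma}\,(\Phi^*-\Phi(s))\Big).$$

Informally, a new action must beat a value near $b_m$, and this has probability about $\bar F(b_m-\Delta)$. The Gaussian log-tail is quadratic, but far out it is almost linear on bounded intervals.

### 4.3 Growing memory

Theorem 2 lets exploration vanish before memory grows. In case (a), both limits can be taken in a single run, with no knowledge of $N$, the utilities or $F$.

**Corollary 2.** *Let $F$ satisfy (a). Use $\epsilon(t)=t^{-1/2}$ and memory $m(t)=1+\lceil t^{1/5}\rceil$ at iteration $t$. In every potential game,*
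$$\Pr\{s(t)=s\}=\exp\big(-\beta_{m(t)}(\Phi^*-\Phi(s)+o(1))\big).$$
*In particular, $\Pr\{\Phi(s(t))=\Phi^*\}\to1$.*

This convergence is slow. Under Gaussian noise, a suboptimal profile has probability $\exp(-\Theta(\sqrt{\log t}))$.

### 4.4 The case $m=2$

Hu et al. (2016) treat pairs of consecutive profiles as a Markov chain. Under noise this is not exact, because each measurement enters two comparisons. For example, in a trial with $\Delta=0$ the player alternates while the noises decrease, and it stops at the first ascent. Hence
$$p_2(0)=\sum_{k\text{ odd}}\Big(\frac1{k!}-\frac1{(k+1)!}\Big)=1-e^{-1},$$
as in von Neumann's (1951) method for sampling exponential variables. Independent comparisons would give $2/3$. We therefore prove Theorem 1 directly. In admissible games it needs only $\sum_t\epsilon(t)=\infty$, where Hu et al. assume $\sum_t\epsilon(t)^N=\infty$.

## 5 Proofs

### 5.1 Proof of Theorem 1

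Reduction to an embedded chain under rare mutations is a standard idea (Fudenberg and Imhof, 2006). Here the state includes continuous measurements, and we need the dependence on $m$.

Call $t$ a *record* of player $i$ if $\tilde u_i(t)$ exceeds that player's previous $m-1$ received values.

**Lemma 1.** *(i) After a record at time $t$, player $i$ repeats $a^i(t)$ until it next explores.*

*(ii) Condition on the history before $t_0$ and on who explores at which times. The probability that player $i$ has no record in $[t_0,t_0+km)$ is at most $|\mathcal S|(km+1)^2\,2^{-k/|\mathcal S|}$.*

**Proof.** (i) Any later window that contains a time before $t$ also contains $t$, which beats it. So all later maximizers are at times $\ge t$, and the claim follows by induction.

(ii) Split the interval into $k$ blocks of length $m$. Without a record, the block maxima strictly decrease, so each exceeds all later values in the interval. Some profile $s$ is played at $k/|\mathcal S|$ or more of these maxima.

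For a fixed $s$, let $\xi_1,\xi_2,\dots$ be player $i$'s noises at the successive visits to $s$ from $t_0$ on, extended by independent samples if the visits end. They are i.i.d., because each profile is chosen before its noise is drawn. Let $Z_n$ count the $j\le n$ for which $\xi_j=\max(\xi_j,\dots,\xi_n)$. By the independence of record indicators (Rényi, 1962), $Z_n$ is a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1n$. Thus $\mathbb E2^{Z_n}=n+1$.

The absence of a record forces $Z_n\ge k/|\mathcal S|$ for some $s$ and some $n\le km$. Markov's inequality and a union bound finish the proof. ∎

The next lemma allows one change of memory, for use in Corollary 2.

**Lemma 2.** *Let $t\ge t^*\ge M$ and $\epsilon^*=\epsilon(t^*)\le1/N$. Suppose the memory $m(\tau)\in[2,M]$ is deterministic and changes at most once in $[t^*,t]$. Then, for some distribution $\mu$ on $\mathcal S$,*
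$$\Big\|\pi(t)-\mu\prod_{\tau=t^*}^t\big(I+\epsilon(\tau)Q_{m(\tau)}\big)\Big\|\le CM\epsilon^*\log(M/\epsilon^*)(1+\Sigma).$$

**Proof.** By Lemma 1(ii), there is an integer $L$ with $M\le L\le CM\log(M/\epsilon^*)$ such that, in any $L$ consecutive iterations with constant memory, all players have a record with conditional probability at least $1-\epsilon^*$. If $t-t^*\le4L$, the matrix product is within $CL\epsilon^*$ of $I$, and we take $\mu=\pi(t)$. So assume $t-t^*>4L$.

The *pattern* is the set of pairs $(i,\tau)$ such that player $i$ explores at time $\tau\in[t^*,t]$. Call it *sparse* if no exploration lies within $4L$ iterations of another exploration, of $t^*$, of $t$, or of the memory change. By a union bound, the pattern fails to be sparse with probability at most $CL\epsilon^*(1+\Sigma)$.

Condition on a sparse pattern $(i_1,\tau_1),\dots,(i_n,\tau_n)$. The memory is constant on one of the two halves of $[t^*,t^*+4L)$. Let $\tau_0$ be the start of that half. For $0\le j\le n$, put $x_j=s(\tau_j+L)$, and let $E_j$ be the event that all players have a record in $[\tau_j,\tau_j+L)$. The law $\mu$ of $x_0$ is the same for all sparse patterns.

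On $E_j$, Lemma 1(i) shows that the profile equals $x_j$ throughout $[\tau_j+L,\tau_j+2L)$. Since $L\ge M$, it stays there until the next exploration, whatever the memory. The $M-1$ noise vectors preceding $\tau_{j+1}$ are independent of the history that determines $E_0,\dots,E_j$ and $x_j$. So from time $\tau_{j+1}$ the other players keep their actions, while player $i_{j+1}$ either redraws its own action or performs a trial. On $E_{j+1}$, the profile $x_{j+1}$ is the outcome.

By induction, the conditional law of $s(t)$ is within $C(n+1)\epsilon^*$ of $\mu P_{i_1}\cdots P_{i_n}$, where each factor uses the memory then in force. Now average over all patterns, ordering simultaneous explorations by player. We have $\mathbb En\le N\Sigma$, and the mean of the matrix product is
$$\prod_\tau\prod_i\big(I+\gamma_i\epsilon(\tau)(P_i-I)\big).$$
This differs from the product in the statement by at most $C\sum_\tau\epsilon(\tau)^2\le C\epsilon^*\Sigma$. ∎

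**Lemma 3.** *If $N\epsilon(t^*)\le1$, then for every distribution $\mu$,*
$$\Big\|\mu\prod_{\tau=t^*}^t(I+\epsilon(\tau)Q_m)-\pi_m^*\Big\|\le6e^{-c\theta_m\Sigma}.$$

**Proof.** The matrix $P=I+Q_m/(N\bar p)$ is stochastic. Its entries between equal or neighboring profiles are at least a constant times $\underline p/\bar p$. So all entries of $P^N$ are at least $\delta=c'(\underline p/\bar p)^N$, for a constant $c'>0$.

The product in the statement equals $\mathbb EP^J$, where $J$ is a sum of independent Bernoulli variables with means $N\bar p\,\epsilon(\tau)$. The distance is therefore at most
$$2\,\mathbb E(1-\delta)^{\lfloor J/N\rfloor}\le2e\,\mathbb Ee^{-\delta J/N}\le6e^{-\bar p\delta\Sigma/2}.\qquad∎$$

Lemmas 2 and 3 give (P2). For (P1), fix $R$ and choose $t^*=t^*(t)$ with $\Sigma\in[R,R+1]$. By Assumption 2, $t^*\to\infty$. Hence $\limsup_t\|\pi(t)-\pi_m^*\|\le6e^{-c\theta_mR}$. Let $R\to\infty$. ∎

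### 5.2 Acceptance probabilities and stationary distributions

Let $X$ be the second largest of $m$ independent samples from $F$, and put $Y=m\bar F(X)$. For $0\le v\le m$,
$$\Pr\{Y\ge v\}=\Big(1-\frac vm\Big)^{m-1}\Big(1+\frac{(m-1)v}m\Big)\le(1+v)e^{-v/2}.$$
Hence, for every $\kappa\ge0$ and uniformly in $m$ and $v\ge0$,
$$\mathbb E[\max(1,Y)^\kappa;\,Y\ge v]\le C_\kappa e^{-v/4}.\tag{3}$$

**Lemma 4.** *For all real $y$ and $\Delta$,*
$$\bar F(y-\Delta)F(y)^{m-1}\le p_m(\Delta)\le\mathbb E\bar F(X-\Delta).$$
*Moreover, given $w(0)+\Delta=z$, the trial ends with the new action with probability at most $\Pr\{X<z\}$.*

**Proof.** If $w(0)+\Delta>y$ and the previous $m-1$ noises are at most $y$, then time $0$ is a record. This gives the lower bound.

For the upper bound, put $q=\bar F(z)$. The new action is replayed only if time $0$ is the best in some window $[j-m,j-1]$ with $1\le j\le m$. Before the first such $j$, all other received values are bare noises. The case $j=1$ has probability $(1-q)^{m-1}$. For a given $j\ge2$ to be the first, the value that has just left the window must exceed $z$, and the $m-1$ other values in the window must not. This has probability $q(1-q)^{m-1}$. The total is
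$$(1-q)^{m-1}\big(1+(m-1)q\big)=\Pr\{X<z\}.$$
Averaging over $w(0)$ completes the proof. ∎

For $\Delta=0$ the upper bound is $2/(m+1)$, the familiar density of sliding-window extrema (Schleimer et al., 2003).

We use the Markov chain tree formula (Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.1). It states that $\pi_m^*(s)$ is proportional to the sum, over spanning trees directed toward $s$, of the product of the rates $Q_m$ on the edges. The next lemma adapts the arguments of Blume (2003).

**Lemma 5.** *(i) In an admissible potential game, suppose $|g_m(\Delta)-\beta\Delta|\le\eta$ for every gain $\Delta$. Then for all $s,s'$,*
$$\Big|\log\frac{\pi_m^*(s)}{\pi_m^*(s')}-\beta(\Phi(s)-\Phi(s'))\Big|\le|\mathcal S|\eta.$$

*(ii) $F$ is selective if and only if there are $\beta_m\to\infty$ with*
$$g_m(d)/\beta_m\to d\quad\text{for every }d\in(0,\rho).\tag{4}$$
*In that case (2) holds with these $\beta_m$.*

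**Proof.** (i) In a tree directed toward $s'$, reverse the path from $s$ to $s'$. This is a bijection onto the trees directed toward $s$. Reversing an edge $x\to y$ multiplies the weight by $\exp g_m(\Phi(x)-\Phi(y))$, and the potential differences telescope along the path.

(ii) Since $g_m$ is odd, (4) and part (i) give (2), and hence selectivity.

Conversely, take $d,d'\in(0,\rho)$ and integers $k\ge0$, $k'\ge1$ with $kd<k'd'$. Consider $k+k'$ players with actions $\{0,1\}$ and common utility $\phi(|s|)$, where $|s|$ counts the ones. Let $\phi$ fall by $d$ in each of its first $k$ steps and rise by $d'$ in each of the remaining $k'$. The unique maximizer is the all-ones profile $\mathbf1$. Detailed balance holds for the weights $\exp\sum_{j=1}^{|s|}g_m(\phi(j)-\phi(j-1))$, so
$$\log\frac{\pi_m^*(\mathbf1)}{\pi_m^*(\mathbf0)}=k'g_m(d')-kg_m(d).\tag{5}$$

If $F$ is selective, this tends to $+\infty$. Taking $k=0$ shows that $g_m(d')\to\infty$. Letting $k'/k$ decrease to $d/d'$ shows that $\limsup g_m(d)/g_m(d')\le d/d'$. Exchanging $d$ and $d'$ gives (4) with $\beta_m=g_m(d')/d'$. ∎

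### 5.3 Proof of Theorem 2: noise bounded above

Let $b$ be the upper endpoint of the support, and let $0<d<\rho$, so that $0<F(b-d)<1$. Lemma 4 gives $\bar F(b-d)\le p_m(d)\le1$. For small $\eta>0$ it also gives
$$\bar F(b-\eta)F(b-d-\eta)^{m-1}\le p_m(-d)\le\Pr\{X<b-d\}\le mF(b-d)^{m-1}.$$
Since $F$ is continuous,
$$g_m(d)/m\to-\log F(b-d).\tag{6}$$

By Lemma 5, $F$ is selective exactly when $F(b-d)=e^{-\lambda d}$ on $(0,\rho)$ for some $\lambda>0$. If $\rho$ were finite, continuity would give $F(b-d)\to0$ as $d\uparrow\rho$, which contradicts this formula. So $\rho=\infty$, and we obtain case (b) with $\beta_m=\lambda m$. ∎

### 5.4 Proof of Theorem 2: noise unbounded above

For an irregular tail, $p_m$ may be governed by values far below $b_m$. We first single out points at which this effect is controlled. Call $x$ *regular* if
$$H(y)+h(y)\le H(x)+2h(x)\quad\text{for all }y\le x.$$
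Write $v(y)=m\bar F(y)$. If $\bar F(y)\le\frac12$, Lemma 4 gives
$$p_m(\Delta)\ge\bar F(y-\Delta)e^{-2v(y)}.\tag{7}$$

**Lemma 6.** *Let $x$ be regular and $\kappa=2^{\lceil|\Delta|\rceil}$. For all $y$ and $m$,*
$$p_m(\Delta)\le\bar F(y-\Delta)+C_\kappa\bar F(x)\,e^{2\kappa h(x)}\max\big(1,v(x)^{-\kappa}\big)\,e^{-v(y)/4}.\tag{8}$$

**Proof.** Put $f(z)=H(x)-H(z)+2h(x)$. For $z\le x$, regularity says that $h(z)\le f(z)$. So $f(z-1)=f(z)+h(z)\le2f(z)$. Iterating this, and using monotonicity of $H$ when $z>x$, we get for all $z$
$$H(x)-H(z-\Delta)\le\kappa\big[(H(x)-H(z))^++2h(x)\big].$$
At $z=X$ this reads
$$\bar F(X-\Delta)\le\bar F(x)e^{2\kappa h(x)}\max(1,Y/v(x))^\kappa.$$
Split the expectation in Lemma 4 according to whether $X\ge y$. That event contributes at most $\bar F(y-\Delta)$. On its complement $Y\ge v(y)$, and (3) applies. ∎

**Lemma 7.** *Let $x_n\to\infty$ be regular points, and let $\alpha_n\to\infty$ with $\alpha_n\ge h(x_n)$. Suppose that*
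$$H_n(r)=\frac{H(x_n+r)-H(x_n)}{\alpha_n}$$
*converges pointwise to a finite function $G$. Suppose $r$ and $\ell$ satisfy*
$$G(r-\eta)<\ell<G(r+\eta)\quad\text{for all }\eta>0,\tag{9}$$
*and let $\log m_n=H(x_n)+\alpha_n(\ell+o(1))$. If $G$ is continuous at $r-\Delta$, then*
$$-\log p_{m_n}(\Delta)=H(x_n)+\alpha_n\big(G(r-\Delta)+o(1)\big).$$

**Proof.** At $y=x_n+r+\eta$ we have $v(y)\to0$. So (7) gives
$$-\log p_{m_n}(\Delta)\le H(x_n)+\alpha_n\big(G(r+\eta-\Delta)+o(1)\big).$$

At $y=x_n+r-\eta$ we have $v(y)\ge e^{c\alpha_n}$ for some $c>0$ and all large $n$. With $x=x_n$, the second term of (8) is at most $\bar F(x_n)\exp(O(\alpha_n)-e^{c\alpha_n}/4)$. This is negligible against the first term, so
$$-\log p_{m_n}(\Delta)\ge H(x_n)+\alpha_n\big(G(r-\eta-\Delta)+o(1)\big).$$
Let $\eta\to0$. ∎

The rest of the proof is divided into five claims. We use freely that monotone functions converging pointwise to a continuous function converge locally uniformly.

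**Claim 1. Condition (1) implies (4) with $\beta_m=2h(b_m)$.**

*Proof.* We first show that every large $x$ is regular. By (1), there is $y_0$ with $h(y)\le H(y+2)-H(y)$ for $y\ge y_0$. For large $x$ there are three ranges.

- If $y<y_0$, then $H(y)+h(y)\le2H(y_0)\le H(x)$.
- If $y_0\le y\le x-2$, then $H(y)+h(y)\le H(y+2)\le H(x)$.
- If $x-2\le y\le x$, then $h(y)\le2h(x)$ by local uniformity in (1).

Now apply Lemma 7 at the points $b_m$, with scale $h(b_m)$, with $G$ the identity, and with $r=\ell=0$. It gives
$$\log p_m(\Delta)=-\log m+h(b_m)(\Delta+o(1)),\tag{10}$$
and (4) follows. ∎

For the converse, assume (4). In Claims 2–4, $x_n\to\infty$ is any sequence of regular points, and (8) is used with $x=x_n$. We define $H_n$ using the scale
$$\alpha_n=H(x_n+1)-H(x_n-1)\ge h(x_n).$$

**Claim 2. $h(x_n)\to\infty$.**

*Proof.* Suppose $h(x_n)$ is bounded along a subsequence. Take $m=\lceil1/\bar F(x_n)\rceil$, so that $v(x_n)\in[1,2]$. Then (8) with $y=x_n$ gives $p_m(1)\le C\bar F(x_n)$. Also (7) with $y=x_n-1$ gives $p_m(-1)\ge\bar F(x_n)\exp(-4e^{h(x_n)})$. So $g_m(1)$ is bounded above along a sequence $m\to\infty$, contradicting (4). ∎

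**Claim 3. For each $r$, the sequence $H_n(r)$ is bounded.**

*Proof.* For $r\le0$, use the first display in the proof of Lemma 6 with $z=x=x_n$ and $\Delta=-r$.

For $r>0$, take $m=\lceil\alpha_n/\bar F(x_n)\rceil$, so that $v(x_n)\in[\alpha_n,\alpha_n+1]$. With $y=x_n$, inequalities (7) and (8) give
$$p_m(\Delta)\ge\bar F(x_n)e^{-O(\alpha_n)}\quad(\Delta\ge-1),\qquad p_m(1)\le\bar F(x_n)e^{O(\alpha_n)}.$$
Thus $g_m(1)=O(\alpha_n)$. By (4), also $g_m(r+1)=O(\alpha_n)$. Therefore
$$p_m(-r-1)=p_m(r+1)e^{-g_m(r+1)}\ge\bar F(x_n)e^{-O(\alpha_n)}.$$

Now apply (8) with $\Delta=-r-1$ and $y=x_n-1$. By Claim 2, $v(y)/\alpha_n\ge e^{h(x_n)}\to\infty$. So the second term of (8) is negligible against the lower bound just obtained. The first term must then satisfy $\bar F(x_n+r)\ge\bar F(x_n)e^{-O(\alpha_n)}$, which is the claim. ∎

The next step identifies a rescaling limit from its symmetric increments. It is an elementary case of the uniform-measure technique of Preiss (1987).

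**Claim 4. $H_n(r)\to r/2$ for every $r$.**

*Proof.* By Claim 3 and Helly's selection theorem, it suffices to identify any pointwise subsequential limit $G$. It is non-decreasing, with $G(0)=0$ and $G(1)-G(-1)=1$.

Let $T$ be the set of $r$ that satisfy (9) for some $\ell$. Every interval $[r_1,r_2]$ with $G(r_1)<G(r_2)$ meets $T$. To see this, choose $\ell\in(G(r_1),G(r_2))$ outside the countable set of values that $G$ takes on a whole interval, and let $r=\sup\{r':G(r')<\ell\}$. In particular, $T$ is non-empty.

Fix $r\in T$ and take $m_n=\lceil\exp(H(x_n)+\ell\alpha_n)\rceil$. Then $m_n\to\infty$, since $\log m_n\ge H(x_n+r-1)$ for large $n$. For all but countably many $d>0$, Lemma 7 gives
$$g_{m_n}(d)/\alpha_n\to G(r+d)-G(r-d)>0.$$
By (4), there is $c(r)>0$ such that
$$G(r+d)-G(r-d)=c(r)\,d\tag{11}$$
for these $d$. By monotonicity, (11) holds for all $d>0$. It follows that $G$ has no jumps.

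For $r,r'\in T$, monotonicity gives $c(r)d\le c(r')(d+|r-r'|)$. Letting $d\to\infty$ shows that $c(r)$ is a constant $c$. By continuity, (11) holds on the closure $\bar T$.

Suppose $\bar T\ne\mathbb R$. Then $G$ is constant on a complementary interval with an endpoint $r\in\bar T$. Say it is constant on $[r,r+\delta]$; the other side is symmetric. By (11), $G$ is linear with slope $c$ on $[r-\delta,r]$. Then $r-\delta/2\in T$, but its symmetric increments equal $2cd$ for small $d$. This contradicts (11).

So (11) holds for every $r$. Hence $G$ is linear, and the normalization gives $G(r)=r/2$. ∎

**Claim 5. Condition (1) holds.**

*Proof.* Claim 4 gives $h(x_n)/\alpha_n\to\frac12$. So by Claims 2 and 4, condition (1) holds locally uniformly in $r$ as $x\to\infty$ through regular points.

There are arbitrarily large regular points. Indeed, $H+h$ is continuous, tends to $0$ at $-\infty$ and tends to $\infty$ at $+\infty$, and any maximizer of it on a half-line $(-\infty,z]$ is regular.

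Let $x$ be a sufficiently large regular point. Then $2h(x)\le3h(x+1)$, and $h(y)\le2h(x+1)$ for $y\in[x,x+1]$. The first inequality gives, for $y\le x$,
$$H(y)+h(y)\le H(x)+3h(x+1)=H(x+1)+2h(x+1).$$
The second gives the same bound for $y\in[x,x+1]$. So $x+1$ is regular.

By induction, every large real number lies within distance one of a regular point. Local uniformity now yields (1) without restriction on $x$. ∎

Claims 1 and 5, Lemma 5 and Section 5.3 together prove Theorem 2. ∎

### 5.5 Proof of Theorem 3

(i) If $h$ is bounded, then for each $\Delta$ the ratio $\bar F(y-\Delta)/\bar F(y)$ lies between two positive constants for all $y$. Since $\mathbb E\bar F(X)=2/(m+1)$, Lemma 4 and (7) with $y=b_m$ give $p_m(\Delta)\asymp1/m$. All non-zero tree weights are then comparable, and the tree formula gives the claim.

(ii) Now $h$ is bounded, and $\bar F(y-\Delta)/\bar F(y)\to1$ as $y\to\infty$. It suffices to prove
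$$p_m(\Delta)=p_m(0)+o(1/m).\tag{12}$$
Then $Q_m/p_m(0)$ tends to an irreducible symmetric generator, and the tree formula shows that $\pi_m^*$ tends to the uniform distribution.

Run the trials with gains $\Delta$ and $0$ on the same noises, and put $d=|\Delta|$. Fix an integer $R\ge2$. For $m>R$, choose $x$ with $\bar F(x)=R/m$, and call a time $\tau$ *high* if $w(\tau)>x$.

In either trial, Lemma 4 and (3) bound the probability that time $0$ is not high and the new action is adopted by
$$\mathbb E[\bar F(X-d);X<x+d]\le\frac Cm\,\mathbb E[Y;Y\ge cR]\le\frac{C'e^{-cR/4}}m.$$
The constants do not depend on $R$.

Time $0$ is high with probability $R/m$. We exclude three further events.

1. Some $m$ consecutive times in $[1,Rm]$ contain no high time. Using blocks of length $\lfloor m/2\rfloor$, this has probability at most $3Re^{-R/3}$. It is independent of $w(0)$.
2. The maxima of $w$ over the $R$ consecutive blocks of length $m$ in $[1,Rm]$ are decreasing. This has probability $1/R!$ and is independent of $w(0)$.
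3. Two times in $(-m,Rm]$, one of them high, have noises within $d$ of each other.

For a given ordered pair of times, the third event has probability
$$\int_x^\infty\big(\bar F(y-d)-\bar F(y+d)\big)\,dF(y)=o(m^{-2}).$$
There are $O(m)$ pairs containing time $0$, and $O(m^2)$ other pairs, which are independent of $w(0)$. So the probability that time $0$ is high and the third event occurs is $o(1/m)$.

Suppose time $0$ is high and none of the three events occurs. Then in every window inside $(-m,Rm]$, the largest noise exceeds the others by more than $d$. Both trials therefore choose the same actions up to time $Rm$. Since the second event fails, they share a record in $[1,Rm]$, so they end with the same action. Hence
$$\limsup_m\,m\,|p_m(\Delta)-p_m(0)|\le2C'e^{-cR/4}+3R^2e^{-R/3}+R/R!.$$
Letting $R\to\infty$ proves (12). ∎

### 5.6 Proofs of the corollaries

**Proof of Corollary 1.** The standard Gaussian tail estimates give
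$$H(x)=\frac{x^2}{2\sigma^2}+\log x+O(1),\qquad H'(x)\sim\frac x{\sigma^2},\qquad b_m=\sigma\sqrt{2\log m}+o(1).$$
For fixed $\Delta$, we have $H'(y-\Delta)\le2H'(y)$ for large $y$. Since $H\ge0$, integration yields, for all $y$,
$$H(b_m-\Delta)-H(y-\Delta)\le2(H(b_m)-H(y))^++C.$$
So $\bar F(X-\Delta)\le e^C\bar F(b_m-\Delta)\max(1,Y)^2$. Lemma 4, (3) and (7) now give
$$p_m(\Delta)\asymp\bar F(b_m-\Delta)\asymp m^{-1}e^{\Delta\sqrt{2\log m}/\sigma}.$$
Thus $g_m(\Delta)=\Delta\sqrt{8\log m}/\sigma+O(1)$, and Lemma 5(i) applies. ∎

**Proof of Corollary 2.** For every fixed $k$, condition (1) gives $H(x)\ge H(x)-H(x-k)\sim kh(x)$. Hence $\beta_m=o(\log m)$, and (10) gives $\theta_m=m^{-1+o(1)}$. Since $h\to\infty$, we have $b_{m+1}-b_m\le1$ for large $m$, so $\beta_{m+1}\sim\beta_m$. By (2),
$$\pi_m^*(s)=e^{o(\beta_m)}\pi_{m+1}^*(s)\quad\text{for all }s.\tag{13}$$

Take $t^*=t-\lceil t^{3/4}\rceil$, so that $\Sigma\sim t^{1/4}$. Memory changes near time $t$ are about $5t^{4/5}$ apart, so for large $t$ at most one lies in $[t^*,t]$. The error in Lemma 2 is $O(t^{-1/20}\log t)$.

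One stretch of constant memory carries at least half of $\Sigma$. By Lemma 3, at the end of that stretch the reduced chain is within $6\exp(-t^{1/20-o(1)})$ of its stationary distribution. If a second stretch follows, its matrices are non-negative and fix $\pi_{m(t)}^*$, so they preserve the two-sided bound (13). In all cases,
$$\Pr\{s(t)=s\}=e^{o(\beta_{m(t)})}\pi_{m(t)}^*(s)+O(t^{-1/20}\log t).$$
The last term is negligible because $\beta_{m(t)}=o(\log t)$. Now apply (2). ∎

## 6 Case study

Three players each choose $0$ or $1$. Their common utility is $0$, $-0.9$, $-0.4$ or $0.1$ when $0$, $1$, $2$ or $3$ of them choose $1$. Both $\mathbf0$ and $\mathbf1$ are strict Nash equilibria, and $\mathbf1$ is the optimum. By (5),
$$\pi_m^*(\mathbf1)/\pi_m^*(\mathbf0)=\exp\big(2g_m(0.5)-g_m(0.9)\big).$$
Theorem 3, Corollary 1 and (6) give the following behavior as $m\to\infty$.

| Noise | $\pi_m^*(\mathbf1)/\pi_m^*(\mathbf0)$ | Outcome |
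|---|---|---|
| Cauchy | $\to1$ | uniform play |
| Laplace | $\asymp1$ | every profile persists |
| Gaussian | $\asymp\exp(0.1\sqrt{8\log m}/\sigma)$ | the optimum |
| Reversed exponential | $\exp((0.1\lambda+o(1))m)$ | the optimum |
| Uniform on $[-\frac12,\frac12]$ | $(0.4+o(1))^m$ | the inferior equilibrium |

Reducing the noise is no substitute for memory. For $m=2$, Lemmas 1(i) and 4 place $p_2(\Delta)$ between $\Pr\{w+\Delta>w'\}$ and twice that probability, where $w,w'$ are independent noises. Under Gaussian noise this gives $g_2(d)\sim d^2/(4\sigma^2)$ as $\sigma\to0$. Since $2(0.5)^2<(0.9)^2$, RL(2) with vanishing Gaussian noise selects the inferior equilibrium. With any fixed $\sigma>0$, long memory selects the optimum.

## 7 Conclusion

When players replay their best remembered noisy outcome, the effect of long memory is decided by the noise law. We have characterized the continuous laws that select potential maximizers and computed the resulting inverse temperature. Gaussian noise is among them, while heavy tails such as the Cauchy tail make the limit independent of the game. Noise laws with atoms, and laws whose shape differs between players, are not covered.

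## References

Bingham, N.H., Goldie, C.M., Teugels, J.L., 1987. *Regular Variation*. Cambridge University Press.

Blume, L.E., 1993. The statistical mechanics of strategic interaction. *Games Econ. Behav.* 5, 387–424.

Blume, L.E., 2003. How noise matters. *Games Econ. Behav.* 44, 251–271.

Freidlin, M.I., Wentzell, A.D., 2012. *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.

Fudenberg, D., Imhof, L.A., 2006. Imitation processes with small mutations. *J. Econ. Theory* 131, 251–262.

Harris, R.J., 2015. Random walkers with extreme value memory: modelling the peak-end rule. arXiv:1502.03499.

Hu, Z., Zhu, M., Chen, P., Liu, P., 2016. On convergence rates of game theoretic reinforcement learning algorithms. arXiv:1612.04724 (the version discussed here). Journal version: *Automatica* 104 (2019), 90–101.

Leslie, D.S., Marden, J.R., 2011. Equilibrium selection in potential games with noisy rewards. *Proc. NetGCooP*.

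Maddux, A., Ouhamma, R., Kamgarpour, M., 2024. Finite-time convergence to an $\epsilon$-efficient Nash equilibrium in potential games. arXiv:2405.15497.

Marden, J.R., Shamma, J.S., 2012. Revisiting log-linear learning: asynchrony, completeness and payoff-based implementation. *Games Econ. Behav.* 75, 788–808.

Marden, J.R., Young, H.P., Arslan, G., Shamma, J.S., 2009. Payoff-based dynamics for multiplayer weakly acyclic games. *SIAM J. Control Optim.* 48, 373–396.

Mitsokapas, E., Harris, R.J., 2021. Decision-making with distorted memory: escaping the trap of past experience. arXiv:2108.05918.

Monderer, D., Shapley, L.S., 1996. Potential games. *Games Econ. Behav.* 14, 124–143.

Preiss, D., 1987. Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. *Ann. of Math.* 125, 537–643.

Rényi, A., 1962. Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand* 8, 7–13.

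Sandholm, W.H., 2010. Orders of limits for stationary distributions, stochastic dominance, and stochastic stability. *Theor. Econ.* 5, 1–26.

Schleimer, S., Wilkerson, D.S., Aiken, A., 2003. Winnowing: local algorithms for document fingerprinting. *Proc. ACM SIGMOD*, 76–85.

von Neumann, J., 1951. Various techniques used in connection with random digits. *Nat. Bur. Standards Appl. Math. Ser.* 12, 36–38.

Zhu, M., Martínez, S., 2013. Distributed coverage games for energy-aware mobile sensor networks. *SIAM J. Control Optim.* 51, 1–27.
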